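# Simulated annealing with a linear number of function evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract** Adaptive search, the idealized model of simulated annealing, needs a number of Boltzmann distributed sample points that is linear in the dimension $n$. We prove linearity, up to logarithms, for simulated annealing itself, counting every function evaluation. With Gaussian candidate points, the Metropolis rule and the analytic cooling schedule of Shen, Kiatsupaibul, Zabinsky and Smith, it maximizes any concave Lipschitz function to relative accuracy $\varepsilon$ in $\tilde O(n/\varepsilon^2)$ evaluations. For $\varepsilon\ge n^{-1/2}$ this matches the lower bound for all derivative-free methods. The optimality gap divided by $n$ is a sharp threshold for the temperature: slightly colder schedules take nearly linear time, and slightly hotter ones take exponential time. For arbitrary Lipschitz functions, nearly linear time suffices to reach approximately stationary points. The upper bounds rest on a dimension-free estimate for Brownian motion with bounded drift, which replaces the assumption of equilibrium.

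**Keywords** Simulated annealing · Cooling schedule · Adaptive search · Metropolis algorithm · Complexity

## 1 Introduction

Simulated annealing [13] searches for an optimum by proposing random moves, accepting all that improve the objective and some that do not. A cooling schedule sets the temperature that governs acceptance. Classical results identify schedules under which the method converges [11, 22], but say little about which schedule is fastest or how the work grows with the dimension.

Romeijn and Smith [23], building on pure adaptive search [26], studied these questions in a model where every sample point has an exact Boltzmann distribution. They showed that the expected number of records is linear in the dimension. Shen et al. [25] then derived an explicit schedule under which the number of sample points is linear too, for all Lipschitz objectives. They sought the highest usable temperature, and noted that a real algorithm does not produce Boltzmann points.

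In this paper we prove that the real algorithm, run with their schedule, needs a nearly linear number of function evaluations on every concave Lipschitz problem. We determine the highest usable temperature, including its constant, and show that their schedule is within a logarithmic factor of it. Without concavity, global optimization takes exponentially many evaluations for any method [20]. In that setting we prove near linearity for local optimality, and bound the time needed to produce a Boltzmann point.

## 2 Simulated annealing for Lipschitz problems

We consider the problem

$$\textbf{(P)}\qquad \max f(x)\quad\text{s.t. } x\in\mathbb R^n,$$

where $|f(x)-f(y)|\le K\|x-y\|$ in the Euclidean norm, and $f$ attains its maximum $f^*$ at $x^*$. A starting point $x_0$ with $\|x_0-x^*\|\le\rho$ is given. Its gap is $G=f^*-f(x_0)\le K\rho$. A point is *$\varepsilon$-optimal* if its gap is at most $\varepsilon$.

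Concave problems over a compact convex set $S$ reduce to (P). If $f$ is concave and $K$-Lipschitz on $\mathbb R^n$, use $f-2K\operatorname{dist}(\cdot,S)$ and project the answer onto $S$. If $f$ is available only on $S$, suppose that $x_0=0$, $f(0)=0$, and $S$ lies between the balls of radii $r$ and $\rho$ about $0$. Use

$$F(x)=t(x)\big(f(x/t(x))-2K\rho\big)+2K\rho,\qquad t(x)=\min\{t\ge1:x/t\in S\}.$$

The function $t(f(x/t)-2K\rho)$ is jointly concave, is $K$-Lipschitz in $x$, and has slope in $[-2K\rho,0]$ in $t$. Also $t(x)$ is convex and $1/r$-Lipschitz. Hence $F$ is concave with Lipschitz constant $K(1+2\rho/r)$, equals $f$ on $S$, and satisfies $F(x)\le f(x/t(x))$.

Earlier bounds for implementable annealing are far from linear. Zabinsky et al. [27] proved $O(n^{5/2})$ evaluations for Improving Hit-and-Run on elliptical programs. Kalai and Vempala [12] proved $\tilde O(n^{4.5})$ for convex programs, with polylogarithmic dependence on the accuracy, by bringing Hit-and-Run to equilibrium at each temperature (see also [1, 3, 5]). Here $\tilde O$ hides logarithmic factors. Mixing bounds have since improved [15], but we know of no subquadratic bound for annealing on concave Lipschitz problems.

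For the Gaussian Metropolis chain at temperature $T$, the analyses in [2, 18] need an acceptance probability that is bounded below at every point. On Lipschitz objectives this limits the standard deviation of each coordinate of a step to order $T/(K\sqrt n)$. We remove the factor $\sqrt n$. Dimension-free steps of this size were known for a different algorithm, the proximal sampler [7, 10, 17]. Likewise, linear evaluation counts were known for methods that estimate gradients [16, 24]. Our upper bounds show that the plain accept-or-reject rule attains those counts.

Throughout, $Z$ is a standard normal vector in $\mathbb R^n$, and $P_sf(x)=\mathbb Ef(x+\sqrt sZ)$. We write $\|\cdot\|_p$ for the $L^p$ norm, and $C,c$ for positive absolute constants that may change between occurrences. We use Gaussian concentration: if $\phi$ is $L$-Lipschitz and $\mathbb E\phi(Z)=0$, then for $u\ge0$,

$$\mathbb Ee^{u\phi(Z)}\le e^{u^2L^2/2},\qquad \mathbb P(\phi(Z)>u)\le e^{-u^2/(2L^2)},\qquad \mathbb E\phi(Z)^2\le L^2. \tag{1}$$

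### 2.1 The simulated annealing algorithm

Fix a number of iterations $N$, temperature bounds $0<T_-\le T_+$, and $\eta\in(0,1)$. Set

$$\ell=\ln(10nNT_+/T_-),\qquad \theta=c_0\eta/\sqrt\ell,$$

where $c_0\le1/100$ is an absolute constant chosen in the proof of Theorem 1.

**Simulated Annealing (SA)**

**Step 0** Generate $X_0=x_0+\sqrt n\,(T_+/K)Z$ and set $k=0$.

**Step 1** Choose $T_k\in[T_-,T_+]$, no larger than the previous temperature, as any measurable function of the history. Let $\sigma_k$ be the largest integer power of two not exceeding $\theta T_k/K$. Generate $Y_k=X_k+\sigma_kZ_k$ with a fresh standard normal vector $Z_k$.

**Step 2** With probability $\min\{1,e^{(f(Y_k)-f(X_k))/T_k}\}$ set $X_{k+1}=Y_k$, and otherwise set $X_{k+1}=X_k$. Increment $k$, and return to Step 1 if $k<N$.

Each iteration costs one function evaluation. As in Hit-and-Run, the direction is uniform, but the step length is tied to the temperature. The *record gap* is

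$$g_k=f^*-\max\{f(x_0),f(X_0),\dots,f(X_k)\}.$$

### 2.2 Characterization of the cooling schedule

Given a target $0<\varepsilon<G$, we study schedules for which

$$T_k\le(1-\eta)\,g_k/n\qquad\text{whenever } g_k>\varepsilon. \tag{2}$$

The analytic schedule of [25] is one of them. It depends on a probability $\alpha$, which we take in $(0,1/2]$, and on a bound for the diameter, for which we take the conservative value $9\rho$. It sets $T_k=g_k/z_k$, where $z_k$ is the positive root of the function in [25, Eq. 11]. Writing that function as an incomplete gamma integral gives

$$\int_0^1nu^{n-1}e^{z_k(1-u)}\,du=\frac{1-\alpha}{\alpha}\left(\Big(\frac{9K\rho}{g_k}\Big)^n-1\right).$$

The left side increases with $z_k$, so the temperatures are nonincreasing. It lies between $2^{-n}e^{z_k/2}$ and $e^{z_k}$, and the right side is at least $8^n$. Thus, while $g_k>\varepsilon$,

$$2n\le z_k\le\bar z:=2n\ln(18K\rho/\varepsilon)+2\ln(1/\alpha). \tag{3}$$

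Hence (2) holds with $\eta=1/2$. We run this schedule with $T_+=G/n$ and $T_-=\varepsilon/\bar z$, and set $T_k=T_-$ once $g_k\le\varepsilon$.

## 3 A linear bound on the number of function evaluations

### 3.1 Regular iterations

A step of SA has length about $\sigma_k\sqrt n$, so the Lipschitz condition allows $f$ to change by about $\theta\sqrt n\,T_k$. This does occur at the vertex of the cone $-K\|x\|$, where the acceptance probability is exponentially small in $\theta\sqrt n$. The chain therefore has no useful spectral gap in general. We show instead that SA does not visit such points.

**Definition 1** Iteration $k$ is *regular* if $|P_{\sigma_k^2}f(X_k)-f(X_k)|\le\eta T_k/16$.

**Theorem 1** *For every $K$-Lipschitz $f$ and every cooling schedule allowed in Step 1, all $N$ iterations are regular with probability at least $1-e^{-\ell}$. With probability at least $1-2e^{-\ell}$, we have $|f(Y_k)-f(X_k)|\le\eta T_k/8$ for all $k<N$.*

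The proof uses two lemmas. The first is the standard construction of Föllmer [8]. Let $B$ be a standard Brownian motion in $\mathbb R^n$.

**Lemma 1** *Let $A>0$ be a function with $\ln A$ $L$-Lipschitz, and let $s>0$. The equation*

$$d\xi_t=dB_t+\nabla\ln P_{s-t}A(\xi_t)\,dt,\qquad\xi_0=x,$$

*has drift of norm at most $L$, and $\xi_s$ has density proportional to $A(y)e^{-\|y-x\|^2/(2s)}$.*

*Proof* We have $P_rA(y)\le e^{L\|y-y'\|}P_rA(y')$, which bounds the drift. The drift is smooth for $t<s$, so there is a unique strong solution, continuous on $[0,s]$. By Itô's formula, the Girsanov density for this drift is $P_{s-t}A(x+B_t)/P_sA(x)$. Its terminal value is $A(x+B_s)/P_sA(x)$. □

The second lemma is the main estimate. For stationary reversible processes, bounds of this kind come from the forward and backward martingales of Lyons and Zheng [19]. We assume neither stationarity nor the Markov property.

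**Lemma 2** *Let $\xi_t=x_0+B_t+\int_0^tb_v\,dv$, where $b$ is progressively measurable and $\|b_v\|\le L$. For every $K$-Lipschitz $f$, all $t,\sigma>0$ and all $p\ge2$,*

$$\big\|P_{\sigma^2}f(\xi_t)-f(\xi_t)\big\|_p\le CK\sigma\Big(\sqrt p+\sigma L\ln(2+t/\sigma^2)+\sigma\sqrt{n/t}\Big).$$

*Proof* We may set the drift to zero after time $t$. Put $s=\sigma^2/2$, $u=t+s$ and $W=\xi_u$. Since $\mathbb E[P_sf(W)\mid\xi_t]=P_{\sigma^2}f(\xi_t)$, Jensen's inequality reduces the claim to a bound on $\|f(\xi_t)-P_sf(W)\|_p$. For $s\le r\le u$ define

$$M_r=P_{s(1-s/r)}f\Big(W+\frac sr(\xi_{u-r}-W)\Big).$$

Then $M_s=f(\xi_t)$. We pass from $M_s$ to $M_u$ by doubling $r$.

Let $s\le r<r'\le\min\{2r,u\}$. Let $\mathbb Q$ be the measure given by Girsanov's theorem that removes the drift on $[u-r',u]$ only. Then $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^{L^2r'}$.

Under $\mathbb Q$, given $\xi_{u-r'}$ and $W$, the path between them is a Brownian bridge. The argument $W+\frac sr(\xi_{u-r}-W)$ is therefore conditionally normal, with mean $W+\frac s{r'}(\xi_{u-r'}-W)$ and covariance $v^2I$, where

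$$v^2=s^2(1/r-1/r')\le s^2/r'.$$

Since $s(1-s/r)+v^2=s(1-s/r')$, the conditional mean of $M_r$ is $M_{r'}$. By (1),

$$\mathbb Q(|M_r-M_{r'}|>Kv\lambda)\le2e^{-\lambda^2/2}.$$

By the Cauchy–Schwarz inequality, the same event has $\mathbb P$-probability at most $\sqrt2\,e^{L^2r'/2-\lambda^2/4}$. For $\lambda=L\sqrt{2r'}+w$ with $w\ge0$, this is at most $\sqrt2\,e^{-w^2/4}$. Hence

$$\|M_r-M_{r'}\|_p\le Kv\big(L\sqrt{2r'}+C\sqrt p\big)\le CK\big(Ls+s\sqrt{p/r'}\big).$$

Sum this over consecutive values of $r_j=\min\{2^js,u\}$. The second terms are dominated by a geometric series, so

$$\|M_s-M_u\|_p\le CK\big(Ls\lceil\log_2(u/s)\rceil+\sqrt{ps}\big). \tag{4}$$

Finally, $|P_sf-P_{s'}f|\le K\sqrt n\,|\sqrt s-\sqrt{s'}|$, which gives

$$|M_u-P_sf(W)|\le K\frac su\big(\|W-x_0\|+\sqrt{ns}\big).$$

The $L^p$ norm of $\|W-x_0\|$ is at most $Lu+\sqrt u(\sqrt n+C\sqrt p)$. Therefore

$$\|M_u-P_sf(W)\|_p\le CK\big(Ls+\sqrt{ps}+s\sqrt{n/t}\big). \tag{5}$$

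Adding (4) and (5) proves the lemma. □

*Proof of Theorem 1* We realize the states of SA on one Brownian path with drift. Take $B$ together with independent auxiliary random variables, which we include in the initial $\sigma$-field. Use zero drift until $\tau_0=nT_+^2/K^2$, and set $X_0=\xi_{\tau_0}$.

Suppose $X_k=\xi_{\tau_k}$, and let

$$A_k(y)=\min\{1,e^{(f(y)-f(X_k))/T_k}\}.$$

Use a fresh auxiliary variable to decide whether iteration $k$ accepts, which has probability $P_{\sigma_k^2}A_k(X_k)$.

- If it rejects, draw $Y_k$ from its conditional law using auxiliary variables, and set $\tau_{k+1}=\tau_k$.
- If it accepts, set $\tau_{k+1}=\tau_k+\sigma_k^2$, continue $\xi$ by Lemma 1 with $A=A_k$, and set $X_{k+1}=Y_k=\xi_{\tau_{k+1}}$.

After $\tau_N$ use zero drift. By Lemma 1 this reproduces the law of SA, and the drift $b$ has norm at most $K/T_k$ during iteration $k$.

Let $\Lambda=T_+/T_-$. The step sizes are powers of two in $(\theta T_-/(2K),\theta T_+/K]$, so they take at most $2\Lambda$ values. For each such value $\sigma$, let $\xi^\sigma$ be the process with the same $B$ and with drift $b\mathbf 1\{\|b\|\le\theta/\sigma\}$.

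Suppose $\sigma_k=\sigma$. Since the temperatures are nonincreasing, all earlier drifts are bounded by $K/T_k\le\theta/\sigma$, and all earlier step sizes are integer multiples of $\sigma$. Consequently

$$X_k=\xi^\sigma_t\quad\text{for some } t=\tau_0+i\sigma^2,\qquad i\in\mathbb Z,\quad 0\le i<4N\Lambda^2.$$

There are at most $10N\Lambda^3\le e^{3\ell}$ such deterministic pairs $(\sigma,t)$. Each satisfies $t/\sigma^2\le e^{2\ell}/\theta^2$ and $\sigma\sqrt{n/t}\le\theta$. Apply Lemma 2 with $L=\theta/\sigma$ and $p=4\ell$. Since $\theta\ell\le\sqrt\ell$ and $\theta\ln(1/\theta)\le1$, we obtain

$$\|P_{\sigma^2}f(\xi_t^\sigma)-f(\xi_t^\sigma)\|_{4\ell}\le C_1K\sigma\sqrt\ell,$$

where $C_1$ does not depend on $c_0$. By Markov's inequality, the absolute difference exceeds $eC_1K\sigma\sqrt\ell$ with probability at most $e^{-4\ell}$.

Now $K\sigma_k\sqrt\ell\le c_0\eta T_k$. Choosing $c_0\le1/(16eC_1)$ and taking a union bound over the pairs proves the first assertion.

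By (1), $|f(Y_k)-P_{\sigma_k^2}f(X_k)|$ exceeds $\eta T_k/16$ with conditional probability at most $2e^{-\ell/(512c_0^2)}\le e^{-2\ell}$. Since $N\le e^\ell$, the second assertion follows. □

### 3.2 Concave objective functions

We now obtain the linearity result. The argument follows the distance to $x^*$, as in Polyak's analysis of the subgradient method [21]. It never requires the chain to be near equilibrium.

**Theorem 2** *Let $f$ be concave, $0<\varepsilon<G$ and $T_+\le G/n$, and let the schedule satisfy (2). Then $\mathbb P(g_N\le\varepsilon)\ge4/5$ in each of the following cases.*

(i) $N\ge C\eta^{-3}\ell\,K^2\rho^2/(\varepsilon T_-)$.

(ii) *For some $\mu,z>0$ we have $f^*-f(x)\ge\mu\|x-x^*\|$ for all $x$, and $T_k\ge g_k/z$ whenever $g_k>\varepsilon$, and*

$$N\ge C\eta^{-3}\ell\,z\,(K/\mu)^2\lceil\log_2(G/\varepsilon)\rceil.$$

*Proof* Let $\Phi_k=\|X_k-x^*\|^2$. Since $nT_+\le G\le K\|x_0-x^*\|$, we have $\mathbb E\Phi_0\le2\|x_0-x^*\|^2$.

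Condition on the history at a regular iteration with $g_k>\varepsilon$. Write $x,Y,\sigma,T,A$ for $X_k,Y_k,\sigma_k,T_k,A_k$, and put $D=(f(Y)-f(x))/T$. We have

$$\|Y-x^*\|^2-\|x-x^*\|^2=2\sigma\langle Z,Y-x^*\rangle-\sigma^2\|Z\|^2.$$

Multiplying by $A(Y)$ and using Gaussian integration by parts gives

$$\mathbb E[\Phi_{k+1}-\Phi_k]=\sigma^2\,\mathbb E\big[A(Y)(2n-\|Z\|^2)\big]+\frac{2\sigma^2}{T}\,\mathbb E\big[e^D\langle\nabla f(Y),Y-x^*\rangle;\,D<0\big]. \tag{6}$$

As a function of $Z$, $A(Y)$ is $\theta$-Lipschitz and at most one. Since $\|Z\|^2$ has mean $n$ and variance $2n$, the first expectation on the right is at most $n+\theta\sqrt{2n}\le(1+\eta/4)n$.

For the second expectation, concavity gives, on $\{D<0\}$,

$$\langle\nabla f(Y),Y-x^*\rangle\le f(Y)-f^*\le-g_k.$$

The point $x$ is not optimal, so it has a nonzero supergradient, and therefore $\mathbb P(D<0)\ge1/2$. Regularity and (1) give $\mathbb E|D|\le\eta/16+\theta\le\eta/8$. Thus $\mathbb E[e^D;D<0]\ge1/2-\eta/8$.

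Substituting in (6), and using (2) and $\sigma\ge\theta T/(2K)$, we get

$$\mathbb E[\Phi_{k+1}-\Phi_k]\le\frac{\sigma^2g_k}{T}\Big((1-\eta)\big(1+\tfrac\eta4\big)-1+\tfrac\eta4\Big)\le-\nu T_kg_k,\qquad\nu=\frac{c_0^2\eta^3}{8\ell K^2}. \tag{7}$$

Let $\zeta$ be the first $k$ at which $g_k\le\varepsilon$, or iteration $k$ is not regular, or $k=N$. It suffices to prove $\mathbb E\zeta\le N/10$. Indeed, $\mathbb P(\zeta=N)\le1/10$ then follows, and by Theorem 1 an irregular iteration occurs with probability at most $e^{-\ell}\le1/10$.

In case (i), summing (7) up to $\zeta$ gives $\nu T_-\varepsilon\,\mathbb E\zeta\le2\rho^2$, as required.

In case (ii), let $J=\lceil\log_2(G/\varepsilon)\rceil$. Let $k_j$ be the smaller of $\zeta$ and the first $k$ with $g_k\le2^{-j}G$. Then $k_0=0$ and $k_J=\zeta$.

If $j\ge1$ and $k_j<k_{j+1}$, then $X_{k_j}$ itself has gap at most $2^{-j}G$, so $\Phi_{k_j}\le(2^{-j}G/\mu)^2$. For $j=0$ we have $\mathbb E\Phi_0\le2(G/\mu)^2$. For $k_j\le k<k_{j+1}$ we have $T_kg_k\ge(2^{-j-1}G)^2/z$. Summing (7) over this range yields

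$$\mathbb E(k_{j+1}-k_j)\le8z/(\nu\mu^2).$$

Hence $\mathbb E\zeta\le8zJ/(\nu\mu^2)$, as required. □

**Corollary 1** *Let $f$ be concave, fix $\alpha\in(0,1/2]$, and let $\mathcal L=\ln(2nK\rho/\varepsilon)$. With the analytic schedule of Sect. 2.2, SA finds an $\varepsilon$-optimal point with probability at least $4/5$ in*

$$O\big(n\,(K\rho/\varepsilon)^2\mathcal L^2\big)$$

*function evaluations. Under the growth condition of Theorem 2(ii), $O(n(K/\mu)^2\mathcal L^3)$ evaluations suffice. With the constant temperature $\varepsilon/(2n)$, which does not use $f^*$, $O(n(K\rho/\varepsilon)^2\mathcal L)$ evaluations suffice.*

*Proof* Apply Theorem 2 with $\eta=1/2$, using (3) for the analytic schedule. For the second bound we may assume $K/\mu\le K\rho/\varepsilon$, since otherwise the first bound implies it. In every case the stated $N$ gives $\ell=O(\mathcal L)$. □

Restarting independently after every $N$ iterations gives the same bounds for the expected number of evaluations.

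Zhang et al. [28] prove a lower bound for concave functions on the unit ball whose Lipschitz constant is an absolute constant. For large $n$ and $n^{-1/2}\le\varepsilon\le c$, every randomized method that succeeds with probability $1/2$ needs at least $cn/(\varepsilon^2\ln(1/\varepsilon))$ function values. The extension $F$ of Sect. 2 puts SA in that model at the cost of a factor three in $K$. In this range SA is therefore optimal among all derivative-free methods, up to logarithms.

### 3.3 General Lipschitz objective functions

Theorem 1 does not use concavity, and it has two consequences for multimodal problems. Following Goldstein [9], let $\Gamma_\delta(x)$ be the distance from zero to the convex hull of the gradients of $f$ at points within distance $\delta$ of $x$. This is the usual measure of approximate stationarity for nonsmooth functions.

When $e^{f/T}$ is integrable, let $\pi_T$ be the Boltzmann distribution, with density proportional to $e^{f/T}$. Its Poincaré constant $C_P$ is the least number such that $\operatorname{Var}_{\pi_T}\phi\le C_P\,\mathbb E_{\pi_T}\|\nabla\phi\|^2$ for all locally Lipschitz $\phi$.

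**Theorem 3** *Let $f$ be any objective of (P), and run SA with $\eta=1/2$ and $T_-=T_+=T$.*

(i) *Let $\delta>0$, $0<\gamma\le K$, $\bar n=n+\ln(30K/\gamma)$ and $T=\gamma\delta/(40\bar n)$. Then*

$$\frac1N\sum_{k<N}\mathbb E\,\Gamma_\delta(X_k)\le\gamma\qquad\text{whenever}\qquad N\ge C\ell\,\bar n\,\frac{K^2}{\gamma^2}\Big(\frac G{\gamma\delta}+\ell\Big).$$

(ii) *For any $T$ at which $\pi_T$ exists and $C_P$ is finite, the total variation distance satisfies*

$$d_{TV}\big(\operatorname{Law}(X_N),\pi_T\big)^2\le\frac CN\Big(1+\frac{\ell\,C_PK^2}{T^2}\Big)\Big(\frac GT+n\ell\Big).$$

*Proof* See Appendix A. □

For $G\ge\gamma\delta$, part (i) matches, up to logarithms, the count $O(nK^2G/(\delta\gamma^3))$ obtained by Kornowski and Shamir [16] with a gradient estimation method. Part (ii) bounds the cost of the Boltzmann point that adaptive search assumes, from an arbitrary $x_0$. The difficulty of a multimodal landscape enters through $C_P$.

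## 4 Worst case functions for other cooling schedules

We next show that hotter schedules fail and colder ones lose time, however the step lengths are chosen. An *isotropic annealing algorithm* applies the acceptance rule of Step 2 to candidates $X_k+t_kU_k$. The direction $U_k$ is uniform on the unit sphere and independent of the history, $t_k$ and $T_k$. The step length and temperature may be random, may depend on the history and on $f$, and need not be monotone. SA is an example.

The worst case function for high temperatures is a cone.

**Theorem 4** *Let $n\ge3$, $0<\eta<1$, $f(x)=-\|x\|$ and $\|X_0\|\ge2\varepsilon$. Suppose an isotropic annealing algorithm keeps $T_k\ge(1+\eta)\varepsilon/(n-1)$ until it finds an $\varepsilon$-optimal point. Then it finds one within $N$ iterations with probability at most*

$$(2N+1)\,e^{-\eta^2(n-1)/24}.$$

*Proof* See Appendix B. □

Thus $T_k=(1-\eta)g_k/n$ takes nearly linear time, while $T_k=(1+\eta)g_k/(n-1)$ takes exponential time. In particular, the schedule $T_k=\beta g_k$ of Bohachevsky et al. [6] is exponential in $n$ for every fixed $\beta$. So is the logarithmic schedule $T_0/\ln(k+1)$ for fixed $T_0$ and $\varepsilon$. The threshold $\beta=1/n$ is consistent with the experiments of [25] in dimensions six and ten, where $\beta=0.01$ performed well and $\beta=1$ did not.

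The worst case function for low temperatures is the sharp ridge, a standard test function for evolution strategies. Write $x=(x_1,x_\perp)\in\mathbb R\times\mathbb R^{n-1}$.

**Theorem 5** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge1$, $n^{-1/2}\le2\varepsilon\le c/\kappa^2$, $T>0$ and*

$$f(x)=-2\varepsilon|x_1-1|-\|x_\perp\|.$$

*Suppose an isotropic annealing algorithm has $\mathbb E\|X_0\|^2\le1/100$, $t_k\le1$ and $T_k\le T$. If*

$$N\le c\min\{1/(\varepsilon T\kappa^2),\,e^\kappa\},$$

*then it finds an $\varepsilon$-optimal point within $N$ iterations with probability at most $1/4$.*

*Proof* See Appendix C. □

Here $K\le2$, and $\rho=1$ for $x_0=0$. Whenever $\kappa=\ln(1/(\varepsilon T))$ is admissible, the theorem shows that the dependence $1/(\varepsilon T)$ in Theorem 2(i) is correct up to logarithms.

These results give the following strategy for concave problems.

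- If $f^*$ is known, use $T_k=g_k/(2n)$, or the analytic schedule, which is colder by only a logarithmic factor. Both exploit the growth constant $\mu$ without using its value.
- If $f^*$ is unknown, hold the temperature at $\varepsilon/(2n)$.
- In either case, give each coordinate of a step a standard deviation of order $T_k/(K\sqrt\ell)$.

## 5 Summary and conclusion

The linear complexity of adaptive search carries over, up to logarithms, to the function evaluations of simulated annealing. It does so for global optimality on concave Lipschitz problems, and for approximate stationarity on all Lipschitz problems. The accepted moves form a Brownian motion with bounded drift, and such a process avoids the points at which long steps would be rejected. For concave problems, the highest usable temperature is asymptotically the optimality gap divided by the dimension. We have not treated discrete domains, or the Hit-and-Run generator that samples uniformly along a whole chord.

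## Appendix A

This appendix proves Theorem 3. Bounding a time average by the total decrease of relative entropy follows [4]. The auxiliary variable $W$ below is that of the proximal sampler [17]. Here it appears only in the analysis.

Let $\sigma$ be the constant step size, let $s=\sigma^2/2$, and let $q_s$ be the density of $\sqrt sZ$. Define

$$m(w)=\int q_s(x-w)e^{f(x)/T}dx,\qquad \pi^w(dx)=\frac{q_s(x-w)e^{f(x)/T}}{m(w)}\,dx.$$

Put $W=X_k+\sqrt sZ$ with independent $Z$, and given $W$ draw $X'$ from $\pi^W$. Let $d_k$ be the $L^2$ distance between the square roots of the densities of $(X_k,W)$ and $(X',W)$.

**Lemma 3** $\sum_{k<N}d_k^2\le C(G/T+n\ell)$.

*Proof* Let $p_k$ be the density of $X_k$, and put $h_k=p_ke^{-f/T}$ and $H_k=\mathbb E\ln h_k(X_k)$. Each $p_k$ is bounded and has a finite second moment, so $H_k$ is finite. Write

$$\bar h(w)=\int h_k\,d\pi^w,\qquad \mathcal V_k=\int m(w)\operatorname{Var}_{\pi^w}\big(\sqrt{h_k}\big)\,dw.$$

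The density of $W$ is $m\bar h$, and $d_k^2=\int m\int(\sqrt{h_k}-\sqrt{\bar h})^2\,d\pi^w\,dw$. Expanding the square and using $\int\sqrt{h_k}\,d\pi^w\le\sqrt{\bar h}$ gives

$$\mathcal V_k\le d_k^2\le2\mathcal V_k. \tag{8}$$

Let $Q$ be the Metropolis kernel. The measure $\Pi(dx,dy)=e^{f(x)/T}dx\,Q(x,dy)$ is symmetric. The difference $H_k-H_{k+1}$ is the relative entropy of the probability measure $h_k(x)\Pi$ with respect to the probability measure $h_{k+1}(y)\Pi$. Relative entropy dominates squared Hellinger distance. Discarding rejected moves and using $q_{2s}=q_s*q_s$, we get

$$H_k-H_{k+1}\ge\iiint\Big(\sqrt{h_k(x)}-\sqrt{h_{k+1}(y)}\Big)^2e^{\min\{f(x),f(y)\}/T}q_s(x-w)q_s(y-w)\,dx\,dy\,dw.$$

Restrict $x$ to $E_w=\{x:f(x)\le P_sf(w)+T\}$, and restrict $y$ to $\{y:f(y)\ge P_sf(w)-T\}$. The minimum is then at least $f(x)-2T$. By (1), the second set has mass at least $1/2$ under $q_s(\cdot-w)$. Therefore

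$$H_k-H_{k+1}\ge\frac1{2e^2}\int m(w)\int_{E_w}\big(\sqrt{h_k}-c_w\big)^2\,d\pi^w\,dw, \tag{9}$$

where $c_w$, the conditional $\pi^w$-mean of $\sqrt{h_k}$ on $E_w$, minimizes the inner integral.

We next bound the contribution of the complement $E_w^c$. Let $\psi=(f(w+\sqrt sZ)-P_sf(w))/T$. Since $\mathbb Ee^\psi\ge1$, the Cauchy–Schwarz inequality and (1) give

$$\pi^w(E_w^c)\le\mathbb E[e^\psi;\psi>1]\le e^{\theta^2-1/(4\theta^2)}\le e^{-\ell}.$$

In particular $c_w^2\le2\bar h(w)$. Also

$$\int m(w)\int_{E_w^c}h_k\,d\pi^w\,dw=\mathbb P\big(f(X_k)>P_sf(W)+T\big)\le2e^{-\ell}.$$

Indeed, this event requires either an irregular iteration or $P_sf(W)<P_{2s}f(X_k)-T/2$. Theorem 1 and (1) bound these two probabilities by $e^{-\ell}$ each.

Using $(\sqrt{h_k}-c_w)^2\le h_k+c_w^2$ on $E_w^c$, we conclude from (9) that

$$\mathcal V_k\le2e^2(H_k-H_{k+1})+4e^{-\ell}. \tag{10}$$

It remains to bound $H_0-H_N$. This equals $\mathbb E[f(X_N)-f(X_0)]/T$ plus the increase in differential entropy. The first term is at most $G/T+n$. The root mean square of $\|X_0-x_0\|$ is $nT/K$, and that of $\|X_N-x_0\|$ is at most $(1+N)nT/K$. The isotropic normal law maximizes entropy for a given second moment, so the entropy increases by at most $n\ln(1+N)\le n\ell$. Summing (10) and using (8) proves the lemma. □

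**Proof of Theorem 3**

(i) Let $\tau=\delta^2/(100\bar n)$. Since $\sqrt s\le T/K\le\delta/(40\bar n)$, we have $sn\le\tau$ and $sK/T\le\sqrt s\le\delta/40$. Put $V=W+\sqrt\tau Z'$ with an independent standard normal $Z'$, and let $\bar g(V)=\mathbb E[\nabla f(X')\mid V]$. Let $e(V)$ be the unit vector in the direction of $\bar g(V)$, or zero if $\bar g(V)=0$. Define

$$\phi=\langle X_k-W,e(V)\rangle,\qquad\phi'=\langle X'-W,e(V)\rangle.$$

Given $X_k$ and $V$, the vector $X_k-W$ is normal with mean $\frac s{s+\tau}(X_k-V)$ and covariance at most $sI$. Hence $\mathbb E\phi\le s\sqrt{n/\tau}$ and $\mathbb E\phi^2\le2s$.

Given $W$, the variables $X'$ and $V$ are independent, and integration by parts gives $\mathbb E[X'-W\mid W]=(s/T)\,\mathbb E[\nabla f(X')\mid W]$. Hence $\mathbb E\phi'=(s/T)\,\mathbb E\|\bar g(V)\|$. By Lemma 1, given $W$ and $V$, we can write $X'-W$ as $\sqrt s$ times a standard normal vector plus a vector of norm at most $sK/T$. Hence $\mathbb E\phi'^2\le4s$.

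Adjoining $V$ to both pairs does not change the distance $d_k$. By the Cauchy–Schwarz inequality,

$$|\mathbb E\phi'-\mathbb E\phi|\le d_k\sqrt{2\mathbb E\phi^2+2\mathbb E\phi'^2}\le4d_k\sqrt s.$$

It follows that

$$\mathbb E\|\bar g(V)\|\le T\sqrt{n/\tau}+4Td_k/\sqrt s\le\gamma/4+CK\sqrt\ell\,d_k.$$

Both $\|X_k-V\|$ and $\|X'-V\|$ are stochastically dominated by $\sqrt{2\tau}\|Z\|+\delta/40$. This is at most $\delta/2$ unless $\|Z\|>2\sqrt{\bar n}$, which by (1) has probability at most $\gamma/(30K)$.

When $\|X_k-V\|\le\delta/2$, every point within $\delta/2$ of $V$ is within $\delta$ of $X_k$, so

$$\Gamma_\delta(X_k)\le\|\bar g(V)\|+2K\,\mathbb P\big(\|X'-V\|>\delta/2\mid V\big).$$

Otherwise we use $\Gamma_\delta\le K$. Thus $\mathbb E\Gamma_\delta(X_k)\le\gamma/4+\gamma/10+CK\sqrt\ell\,d_k$. Averaging over $k$ and applying the Cauchy–Schwarz inequality and Lemma 3 proves (i).

(ii) We use [14, Theorem 1.1]: if the law of $X$ has Poincaré constant $C_P$ and $Z$ is independent of $X$, then for square integrable $\phi$,

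$$\operatorname{Var}\mathbb E[\phi(X)\mid X+\sqrt sZ]\le\frac{\operatorname{Var}\phi(X)}{1+s/C_P}.$$

Take $X\sim\pi_T$, and let $\phi$ be the square root of the density of $X_k$ relative to $\pi_T$. The law of total variance gives $\operatorname{Var}\phi(X)\le(1+C_P/s)\mathcal V_k$. Also

$$d_{TV}(\operatorname{Law}(X_k),\pi_T)^2\le1-(\mathbb E\phi(X))^2=\operatorname{Var}\phi(X).$$

The left side is nonincreasing in $k$, and $1/s\le C\ell K^2/T^2$. Average over $k<N$ and apply (8) and Lemma 3. □

## Appendix B

**Proof of Theorem 4**

The first $\varepsilon$-optimal candidate is improving and so is accepted. It therefore suffices to follow the states. Put $m=n-1$ and $\lambda=\eta m/(6\varepsilon)$, and define $\Psi(r)=\min\{1,e^{-\lambda(r-\varepsilon)}\}$.

Condition on the history, on $T_k$ and on a step length $t>0$, and let $r=\|X_k\|>\varepsilon$. A coordinate of $U_k$ has density proportional to $(1-y^2)^{(n-3)/2}$. By a change of variables, the proposed change $d$ of the radius has density

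$$p(d)\propto(r+d)\big[(t^2-d^2)((2r+d)^2-t^2)\big]^{(n-3)/2}\qquad\text{on } |d|<t<2r+d.$$

For $d>0$ with $p(-d)>0$, it follows that

$$\frac{p(d)}{p(-d)}\ge\frac{r+d}{r-d}\Big(\frac{2r+d}{2r-d}\Big)^{n-3}\ge e^{md/r}. \tag{11}$$

Suppose first that $r\le(1+\eta/2)\varepsilon$. Then $m/r-1/T_k\ge\lambda$, so (11) gives

$$(e^{\lambda d}-1)\,p(-d)\le(1-e^{-\lambda d})\,e^{-d/T_k}p(d).$$

Integrating over $d>0$ shows that $\Psi$ does not increase in expectation.

Suppose instead that $r>(1+\eta/2)\varepsilon$. To reach radius $(1+\eta/4)\varepsilon$, the radius must fall by at least $\eta r/6$. By (11) this has probability at most $e^{-\eta m/6}$. The expected next value of $\Psi$ is therefore at most $2e^{-\eta^2m/24}$.

Initially $\Psi\le e^{-\eta^2m/24}$. Stop the process when it becomes $\varepsilon$-optimal, at which point $\Psi=1$. After $N$ iterations the stopped process has $\mathbb E\Psi\le(2N+1)e^{-\eta^2m/24}$, which proves the theorem. □

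## Appendix C

**Proof of Theorem 5**

Put $a=2\varepsilon$ and $b=C_2a\kappa^2$, where $C_2$ is a large absolute constant. All constants below are independent of $c$ once $c$ is small. The hypotheses give $\kappa/n\le c^2$, so $n$ is large. Define

$$\Psi(x)=x_1^2-bf(x)\ge x_1^2,$$

and stop the process when $|x_1|\ge1/2$. Every $\varepsilon$-optimal point has $x_1\ge1/2$, and as in Appendix B it suffices to follow the states. We use the standard cap bound: a coordinate of a uniform unit vector in $\mathbb R^j$ exceeds $y\ge0$ with probability at most $e^{-jy^2/2}$.

The Metropolis rule accepts exactly when the change in $f$ is at least $-h$, where $h$ is an independent exponential variable with mean $T_k$. Let $x$ be the state and $\xi=tU$ the proposed step, with $t>0$. Condition on the history, $t$, $h$ and $v=|\xi_1|$. Then $\xi_1=\pm v$ with a fair sign, and independently $\xi_\perp$ is uniform on the sphere of radius $t'=\sqrt{t^2-v^2}$. Put

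$$r=\|x_\perp\|,\qquad W=r+h-\|x_\perp+\xi_\perp\|,\qquad\omega=t/\sqrt{n\kappa}.$$

Call the iteration *exceptional* if $v>\sqrt2\,\kappa\omega$, or if the conditional probability $\mathbb P(W\ge-av)$ is at most $e^{-\kappa}$. When $v\le\sqrt2\,\kappa\omega$, we have $v\le t/100$ and $av\le\omega$. The candidate then has first coordinate below one, and it is accepted exactly when $W+a\xi_1\ge0$.

By the cap bound, an iteration is both exceptional and accepted with probability at most $3e^{-\kappa}$. Modify the algorithm to reject at exceptional iterations. This changes the run with probability at most $3Ne^{-\kappa}$.

At any other iteration, Jensen's inequality shows that the expected change in $f$ is at least

$$\mathbb E(W+a\xi_1)_+-h\ge\mathbb EW_+-h.$$

Since $|x_1|<1/2$, the expected change in $x_1^2$ is at most

$$I=v\,\mathbb P(|W|\le av)+v^2\,\mathbb P(W\ge-av).$$

We claim that

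$$I\le b\,(\mathbb EW_++h). \tag{12}$$

If $h\ge t/10$, then $I\le2v\le20\sqrt{2\kappa}\,ah\le bh$, because $n^{-1/2}\le a$.

Now let $h<t/10$. The event $W\ge-av$ is possible, so $t'-r\le r+h+av$, and hence $r\ge0.44t$. Let $V=-\langle\xi_\perp,x_\perp\rangle/(t'r)$. Its density $\psi(y)$ is proportional to $(1-y^2)^{(n-4)/2}$ on $[-1,1]$ and is at most $\sqrt n$. For $|w|\le2\omega$,

$$W\ge w\iff V\ge y(w):=\frac{r^2+t'^2-(r+h-w)^2}{2rt'},\qquad\frac1{2t}\le y'(w)\le\frac2t.$$

The interval $y([-2\omega,2\omega])$ has length at most $8/\sqrt{n\kappa}$. It contains $y(-av)$, which is at most $2\sqrt{\kappa/n}$ by the cap bound, since the iteration is not exceptional. There are two cases.

- If $y(2\omega)\le0$, then $\mathbb P(W\ge\omega)\ge1/2$, and the density of $W$ on $[-2\omega,2\omega]$ is at most $2\sqrt n/t\le2/\omega$.
- If $y(2\omega)>0$, then $|y|\le10\sqrt{\kappa/n}$ throughout the interval, so $|(\ln\psi)'|\le20\sqrt{n\kappa}$ there. The density of $W$ then varies by at most an absolute constant factor on $[-2\omega,2\omega]$.

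In both cases the density of $W$ on $[-\omega,\omega]$ is at most $C\,\mathbb P(W\ge\omega)/\omega$. Moreover $\mathbb P(W\ge\omega)\le\mathbb EW_+/\omega$. Using $v\le\sqrt2\,\kappa\omega$ and $\omega\le n^{-1/2}\le a$, we obtain

$$I\le C\Big(\frac{av^2}{\omega^2}+\frac{v^2}\omega\Big)\mathbb EW_+\le Ca\kappa^2\,\mathbb EW_+.$$

This proves (12) for large $C_2$.

By (12), the conditional expected change in $\Psi$ is at most $2bh$. Averaging over $h$ gives at most $2bT$ per iteration. Initially $\mathbb E\Psi\le1/100+b$, and $\Psi\ge1/4$ on stopping. The success probability of the original algorithm is therefore at most

$$4\big(1/100+b+2bTN\big)+3Ne^{-\kappa}\le0.04+20C_2c+3c,$$

which is at most $1/4$ for small $c$. □
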